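\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hstar}{h^\star}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\Fam}[1]{\Sigma_{\mathsf{#1}}}
\newcommand{\FamTD}[1]{\Fam{#1}\text{-}\TD_{\cX,\cH,h_0}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Preference-Based Sequential Teaching\\ with One Change of Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential machine teaching, a teacher presents labeled examples one at a time, and a learner responds with the consistent hypothesis that it prefers. Mansouri, Chen, Vartanian, Zhu, and Singla proved that every finite class of VC dimension $d$ has a collusion-free preference function under which any target can be taught with $d$ examples. Their proof partitions the class recursively and leads the learner down the resulting tree. We give a short proof with no partition and no recursion. A count of linear equations verifies Hall's condition, which assigns each target a version space of its own, and the preference function is read off from this matching. The bound is still $d$, and the learner is still of the win-stay-lose-shift type. In addition, the learner changes its hypothesis at most once, and $d$ can be replaced by the interpolation degree of the class, which may be much smaller.
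\end{abstract}

\section{Introduction}

Machine teaching asks how many labeled examples a helpful teacher needs in order to bring a learner to a target hypothesis \citep{GK95}. The answer depends on the learner, and a recurring question is how it compares with the VC dimension $d$ of the hypothesis class.

In the batch setting, the learner responds to a set of examples. The recursive model \citep{ZLHZ11} needs $O(d^2)$ examples \citep{HWLW17}, and the non-clashing model \citep{KSZ19} inherits this bound. \citet{LL26} claimed the bound $d$ for the latter model, but the recent preprints of \citet{HS26} and \citet{BCIM26} give classes on which both models need $\Omega(d^2)$ examples.

In the sequential setting, the learner's preferences may also depend on its current hypothesis \citep{CSMPY18}. \citet{MCVZS19,MCVZS20} let them depend on both the current hypothesis and the version space, and showed that $d$ examples then suffice. Theirs is the only earlier proof of this bound that we know. It introduces compact-distinguishable sets of instances and uses them to partition a class into pieces of smaller VC dimension. It then checks that the pieces correspond to different version spaces, and builds the preference function by a recursive algorithm.

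Our proof combines two known ideas. The first is to view teaching as a matching problem. \citet{MSSZ22} and \citet{ST25} match hypotheses to distinct samples of size at most $d$. This is not enough here, since distinct samples can have the same version space, and since a sequential learner reacts before the sample is complete. The second idea is the linear-algebraic proof of the Sauer--Shelah lemma by \citet{FP83}. We use it to find a matching that avoids both difficulties.

\subsection{Overview of Main Results}

We reprove the main theorem of \citet[Section~5.3]{MCVZS20}, stated below as Theorem~\ref{thm:main}. It has two parts.
\begin{itemize}
\item \emph{The linear bound.} The new proof of this part is our contribution (Section~\ref{sec:main}). The teacher shows at most $d-1$ examples that agree with the learner's initial hypothesis, so that the learner waits. It then shows one counterexample, and the learner moves straight to the target. The only outside result used is Hall's marriage theorem.
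\item \emph{The quadratic bound for local preferences.} Mansouri et al.\ inherit this part from \citet{HWLW17}. To keep the paper self-contained, Appendix~\ref{app:local} proves it from the Sauer--Shelah lemma. That proof is the argument of Hu et al.\ condensed to one induction, and we claim no new idea there.
\end{itemize}

\section{The Teaching Model}

This section and the next recall the framework of \citet{MCVZS20}.

\paragraph{The teaching domain.}
Let $\cX$ be a finite set of instances and $\cH\subseteq\{0,1\}^{\cX}$ a class with at least two hypotheses. An \emph{example} is a pair $(x,y)\in\cX\times\{0,1\}$, and a \emph{sample} is a set of examples with distinct instances. For $H\subseteq\cH$ and a sample $Z$, write
\[
H(Z)=\{h\in H : h(x)=y \text{ for all } (x,y)\in Z\}.
\]
The set $\cH(Z)$, which may be empty, is the \emph{version space} of $Z$. For $X\subseteq\cX$, let $H_{|X}$ be the set of \emph{patterns} of $H$ on $X$, that is, the restrictions of its members to $X$. The set $X$ is \emph{shattered} if $|\cH_{|X}|=2^{|X|}$. Throughout, $d\geq 1$ is the VC dimension of $\cH$, the largest size of a shattered set.

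\paragraph{Preferences and interaction.}
A \emph{preference function} is a map $\sigma:\cH\times2^{\cH}\times\cH\to\R$, with smaller values preferred. The learner starts with a hypothesis $h_0\in\cH$ and the version space $H_0=\cH$. At step $t\geq1$ it receives an example $z_t$ labeled by the target $\hstar$, sets $H_t=H_{t-1}(\{z_t\})$, and announces
\begin{equation}\label{eq:update}
h_t\in\argmin_{h'\in H_t}\sigma(h';H_t,h_{t-1}).
\end{equation}

\section{The Complexity of Teaching}

\subsection{Teaching Dimension}

The cost of a target $\hstar$ is the least number of steps within which the teacher can force the set of minimizers in \eqref{eq:update} to equal $\{\hstar\}$, however earlier ties are broken.\footnote{The cost is always at least one, which is why we leave out the trivial case $|\cH|=1$, where $d=0$.} Let $\TD_{\cX,\cH,h_0}(\sigma)$ be the largest cost of a target. For a family $\Sigma$ of preference functions, let
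\[
\Sigma\text{-}\TD_{\cX,\cH,h_0}=\min_{\sigma\in\Sigma}\TD_{\cX,\cH,h_0}(\sigma).
\]

\subsection{Collusion-free Families}

\begin{definition}[Collusion-free preference \citep{MCVZS20}]\label{def:cf}
A preference function $\sigma$ is \emph{collusion-free} if the following holds whenever \eqref{eq:update} has a unique minimizer $\hat h$: for every sample $S$ consistent with $\hat h$, the unique minimizer of $\sigma(\,\cdot\,;H_t(S),\hat h)$ on $H_t(S)$ is again $\hat h$.
\end{definition}

The family $\Fam{lvs}$ consists of all collusion-free functions $\sigma(h';H,h)$, and $\Fam{local}$ consists of those that do not depend on $H$. We use two subfamilies for which Definition~\ref{def:cf} holds automatically.
\begin{itemize}
\item $\Fam{wsls}\subseteq\Fam{lvs}$ consists of the \emph{win-stay-lose-shift} functions, for which $h$ is always the unique minimizer of $\sigma(\,\cdot\,;H,h)$ on $\cH$. Such a learner keeps its hypothesis until an example contradicts it.
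\item $\Fam{global}\subseteq\Fam{local}$ consists of the functions of $h'$ alone. Here a unique minimizer on a set remains the unique minimizer on every subset that contains it.
\end{itemize}

\section{Complexity Results for Sequential Models}\label{sec:main}

\begin{theorem}\label{thm:main}
For every initial hypothesis $h_0\in\cH$, the following hold.
\begin{enumerate}
\item $\FamTD{lvs}\leq\FamTD{wsls}\leq d$. Moreover, the bound $d$ can be met with at most one change of hypothesis.
\item $\FamTD{local}\leq\FamTD{global}<64d^2$.
\end{enumerate}
\end{theorem}

Part~2 is proved in Appendix~\ref{app:local}. Part~1 needs one definition and two short lemmas.

\begin{definition}[One-mistake version spaces]
Let $\cV$ be the family of all sets $\cH(Z)$, where $Z$ is a sample of at most $d$ examples, exactly one of which disagrees with $h_0$.
\end{definition}

No member of $\cV$ contains $h_0$. For $w:\cH\to\R$ and $H\subseteq\cH$, call $w(H)=\sum_{h\in H}w(h)$ the \emph{weight} of $H$. The first lemma adapts the argument of \citet{FP83}.

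\begin{lemma}\label{lem:weight}
If $w:\cH\to\R$ is not identically zero and $w(\cH)=0$, then $w(V)\neq0$ for some $V\in\cV$.
\end{lemma}

\begin{proof}
Take a smallest sample $Z$ with $w(\cH(Z))\neq0$. Such a sample exists because every singleton $\{h\}$ is a version space, and it is nonempty because $w(\cH)=0$.

If two samples of size $|Z|$ differ only in the label of one instance, their version spaces partition the version space of a smaller sample, so their weights sum to zero. Flipping labels one at a time, we see that \emph{every} relabeling of $Z$ has a version space of nonzero weight. These version spaces are then nonempty, so the instances of $Z$ are shattered and $|Z|\leq d$. A relabeling that disagrees with $h_0$ exactly once gives the required $V$.
\end{proof}

Hall's theorem \citep{Hall35} says that a finite bipartite graph has a matching covering its left side if every set $A$ of left vertices has at least $|A|$ neighbors.

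\begin{lemma}\label{lem:match}
There are pairwise distinct sets $V_h\in\cV$, one for each $h\in\cH\setminus\{h_0\}$, with $h\in V_h$.
\end{lemma}

\begin{proof}
Otherwise, by Hall's theorem, some $A\subseteq\cH\setminus\{h_0\}$ meets fewer than $|A|$ members of $\cV$. Consider functions $w$ that vanish outside $A\cup\{h_0\}$, and require that these members, and $\cH$ itself, have weight zero. This is a system of at most $|A|$ homogeneous linear equations in $|A|+1$ unknowns, so it has a nonzero solution. The other members of $\cV$ are disjoint from $A\cup\{h_0\}$, so they have weight zero as well. This contradicts Lemma~\ref{lem:weight}.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
With the sets from Lemma~\ref{lem:match}, define
\[
\sigma(h';H,h)=
\begin{cases}
0 & \text{if } h'=h,\\
1 & \text{if } h'\notin\{h,h_0\} \text{ and } H=V_{h'},\\
2 & \text{otherwise.}
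\end{cases}
\]
Then $\sigma\in\Fam{wsls}\subseteq\Fam{lvs}$. The target $h_0$ is taught by any one of its examples.

For a target $\hstar\neq h_0$, write $V_{\hstar}=\cH(Z)$, where $|Z|\leq d$ and exactly one example of $Z$ disagrees with $h_0$. Since $\hstar\in V_{\hstar}$, the examples of $Z$ are labeled by $\hstar$. The teacher presents them with the disagreeing example last. Until the last step the learner stays at $h_0$. At the last step the version space becomes $V_{\hstar}$, which excludes $h_0$. Now $\hstar$ has value $1$, and every other consistent hypothesis has value $2$ because the sets $V_h$ are distinct. Hence $\hstar$ is the unique minimizer.
\end{proof}

Table~\ref{tab:warmuth} illustrates the matching on the running example of \citet{MCVZS20}.

\begin{table}[ht]
\centering
\begin{tabular}{lcll}
\toprule
Target $h$ & Labels on $x_1,\dots,x_5$ & Teaching sequence & $V_h$\\
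\midrule
$h_2$ & 01100 & $(x_1,0)$ & $\{h_2,h_3,h_4,h_7,h_9\}$\\
$h_3$ & 00110 & $(x_3,1)$ & $\{h_2,h_3,h_7,h_8,h_{10}\}$\\
$h_4$ & 00011 & $(x_4,1)$ & $\{h_3,h_4,h_6,h_8,h_9\}$\\
$h_5$ & 10001 & $(x_2,0)$ & $\{h_3,h_4,h_5,h_8,h_{10}\}$\\
$h_6$ & 11010 & $(x_1,1),(x_4,1)$ & $\{h_6,h_8\}$\\
$h_7$ & 01101 & $(x_5,1)$ & $\{h_4,h_5,h_7,h_9,h_{10}\}$\\
$h_8$ & 10110 & $(x_1,1),(x_3,1)$ & $\{h_8,h_{10}\}$\\
$h_9$ & 01011 & $(x_2,1),(x_4,1)$ & $\{h_6,h_9\}$\\
$h_{10}$ & 10101 & $(x_1,1),(x_5,1)$ & $\{h_5,h_{10}\}$\\
\bottomrule
\end{tabular}
\caption{A matching for the Warmuth class $\{h_1,\dots,h_{10}\}$, where $d=2$ and the learner starts at $h_1=11000$. Subscripts here name hypotheses, not time steps.}
\label{tab:warmuth}
\end{table}

\paragraph{Remark 1 (construction).}
Any bipartite matching algorithm finds the sets $V_h$, and hence $\sigma$. The resulting teacher differs from that of \citet{MCVZS20}, who contradicts the learner at every step. Ours does so only at the last step.

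\paragraph{Remark 2 (a sharper bound).}
The \emph{interpolation degree} of $\cH$ is the least $k$ such that every function $\cH\to\R$ is a polynomial of degree at most $k$ in the labels $h(x)$. It is at most $d$ \citep[see][]{MR16}. Part~1 holds with $k$ in place of $d$. Indeed, the VC dimension was used only to bound $|Z|$ in Lemma~\ref{lem:weight}. Writing $w(h)=\sum_{|X|\leq k}c_X\prod_{x\in X}h(x)$ there, we get
\[
0<\sum_{h\in\cH}w(h)^2=\sum_{|X|\leq k}c_X\,w\bigl(\cH(X\times\{1\})\bigr).
\]
Some term on the right is nonzero, so $|Z|\leq k$. For example, the linear functions on $\cX=\mathbb{F}_2^d$ have VC dimension $d$. They have $k=1$, because the maps $h\mapsto1-2h(x)$ are all the characters of the group $\cH$. One example therefore suffices for this class.

\section{Conclusion and Future Work}

The linear bound for sequential teaching follows from a single matching between hypotheses and version spaces. The proof also shows how little sequential behavior the bound needs: the learner waits for its first counterexample and then looks up the version space in a table. Both Definition~\ref{def:cf} and the win-stay-lose-shift condition allow this, which is worth keeping in mind when formulating stricter notions of collusion-freeness. A learner in $\Fam{local}$ cannot use such a table, and our argument does not decide whether the quadratic bound for that family can be improved.

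\appendix

\section{Supplementary Materials for Section~\ref{sec:main}: Proof of Part 2 of Theorem~\ref{thm:main}}\label{app:local}

For an integer $j\geq1$, call a nonempty class $H\subseteq\cH$ \emph{$j$-thin} if $|H_{|X}|<(3/2)^j$ whenever $|X|\leq j$. The exchange argument in the next lemma is due to \citet{HWLW17}. Fixing the ratio at $3/2$ removes their optimization of parameters, at the price of a larger constant.

\begin{lemma}\label{lem:thin}
If $H$ is $j$-thin, then some sample of size at most $j(j-1)$ is consistent with exactly one member of $H$.
\end{lemma}

\begin{proof}
We use induction on $j$. A $1$-thin class has only one member, so the empty sample works. Now let $H$ be $(j+1)$-thin. Choose a sample $Z$ of size at most $2j$ for which $G=H(Z)$ is nonempty and as small as possible. It suffices to show that $G$ is $j$-thin: then $j(j-1)$ further examples isolate a member of $G$, and $2j+j(j-1)=(j+1)j$.

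Suppose instead that $G$ has $p\geq(3/2)^j$ patterns on a set $X$ with $|X|\leq j$. Regard each of these patterns as a sample $P$, and say that $P$ \emph{forces} an example if all members of $H(P)$ agree with that example. Fix $(x,y)\in Z$, and let $q$ be the number of the $p$ patterns that do not force it. Each of the $p$ patterns occurs in $H$ with label $y$ at $x$, and these $q$ also occur with label $1-y$. Hence
\[
p+q\leq|H_{|X\cup\{x\}}|<(3/2)^{j+1}\leq 3p/2,
\]
so $q<p/2$. By averaging, one of the patterns, say $P$, leaves at most $|Z|/2\leq j$ examples of $Z$ unforced. Let $Z'$ consist of $P$ and these unforced examples. Then $|Z'|\leq2j$ and $H(Z')=G(P)$. This set is nonempty, and it is smaller than $G$ because $p>1$. This contradicts the choice of $Z$.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
By the Sauer--Shelah lemma \citep{Sauer72,Shelah72}, for $m\geq d$ a class of VC dimension at most $d$ has at most $\sum_{i=0}^{d}\binom{m}{i}\leq(em/d)^d$ patterns on any set of at most $m$ instances. Take $m=8d$. Since $8e<22<(3/2)^8$, every nonempty subclass of $\cH$ is $8d$-thin.

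Apply Lemma~\ref{lem:thin} repeatedly, each time removing the hypothesis that it isolates. This lists $\cH$ as $g_1,\dots,g_N$ and gives samples $Z_i$ of size at most $8d(8d-1)$ such that $g_i$ is the last hypothesis in the list consistent with $Z_i$. If $Z_i$ is empty, add to it any one example labeled by $g_i$. Define $\sigma(g_i;\cdot,\cdot)=-i$, so that $\sigma\in\Fam{global}\subseteq\Fam{local}$. Once the teacher has presented $Z_i$, in any order, the unique minimizer in \eqref{eq:update} is $g_i$. Thus $\TD_{\cX,\cH,h_0}(\sigma)\leq8d(8d-1)<64d^2$.
\end{proof}

\end{document}
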